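# Lightning Need Not Be Seen: Robust MDPs with Hidden Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov decision processes in which an adaptive adversary may alter the parameters in at most $D$ of $T$ stages. The known solution tracks the adversary's remaining budget, so it requires every deviation to be observed. We remove this requirement. For $n$ states, a backward induction yields a policy that sees only states and rewards, and earns the fully observed value up to $O\big(nT\sqrt{\kappa\log D/D}\big)$. Here $\kappa$ is a geometric constant of the uncertainty sets, finite for all polytopes and norm balls. No ergodicity or identifiability is assumed. We prove that the dependence on $T$, $D$ and $\kappa$ is optimal up to the logarithm. At a fixed accuracy per stage, neither the memory of the policy nor the size of the induction grows with $D$.

## 1. Introduction

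Robust Markov decision processes (MDPs) guard against parameter errors by optimizing worst-case performance (Iyengar, 2005; Nilim & El Ghaoui, 2005). To make the worst case less pessimistic, Mannor et al. (2012) introduced the "Lightning Does not Strike Twice" (LDST) model, in which Nature has a budget of $D$ deviations. Its non-adaptive version is computationally hard (see also Wu et al., 2024). For its adaptive version, their Theorem 5 gives an optimal policy by backward induction over the stage, the state and the remaining budget.

That policy can be executed only by a decision maker who is told when Nature deviates. Mannor et al. justify this when deviations come with an external signal, or produce outcomes that are nominally almost impossible. Neither holds when, say, a failure probability moves from $0.2$ to $0.3$. Later work retains the approach. The $k$-rectangular sets of Mannor et al. (2016) are also handled by augmenting the state, and Grand-Clément (2026, Section 4.7.2) stresses that access to the deviation count separates LDST from standard robust MDPs. For a budget on action availability, Farhi (2026) solves the observed case exactly and provides a performance certificate otherwise. We know of no general bound on how much is lost when deviations are hidden.

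This paper determines that loss, up to a factor $n\sqrt{\log D}$.

- A policy that never sees a deviation comes within $O(nT\sqrt{\kappa\log D/D})$ of the observed value (Theorem 1). For a fixed MDP and $D$ proportional to $T$, the regime suggested by Theorem 4 of Mannor et al. (2012), this is $O(\sqrt{T\log T})$.
- A loss of $\Omega(T\sqrt{\kappa/D})$ is unavoidable, already with twelve states (Theorem 2).
- Even with observed deviations, error $\varepsilon T$ requires only $\tilde O(n^2/\varepsilon^2)$ counter values in place of $D+1$ (Corollary 1).

The policy replaces the true budget by a randomized counter, whose update rule is optimized together with the actions. Several ingredients are borrowed. Randomized counters go back to Morris (1978), and Hansen et al. (2025) use them in stochastic games. Our counter defines a test supermartingale in the sense of Ville (1939), and Lemma 2 is an analogue of the duality between optimal bets and nearest null hypotheses (Grünwald et al., 2024). Wang & Si (2026) build sequential tests into a robust policy, for a fixed unknown kernel under a communication assumption. In our setting the kernel changes adversarially, and mistakes may be irreversible.

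Section 2 describes the model. Section 3 presents the algorithm and its guarantee, and Section 4 derives consequences for other LDST setups. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries

The state set $\mathcal S$, action set $\mathcal A$ and outcome set $\mathcal O$ are finite, and $n=|\mathcal S|$. Action $a$ in state $s$ produces a random outcome $o$. The triple $(s,a,o)$ determines the next state $s'$ and a reward $r\in[0,1]$. We call $c=1-r$ the *loss*. The horizon is $T<\infty$ and the discount factor is $\gamma\in(0,1]$. Put $H_t=\sum_{j=0}^{t-1}\gamma^j$ and $H=H_T\le T$. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

Each pair $(s,a)$ has a compact convex set $\mathcal U$ of distributions on $\mathcal O$, containing a nominal distribution $p^0$. We suppress their dependence on $(s,a)$. After seeing the action, Nature chooses $\beta\in\{0,1\}$ and $u\in\mathcal U$, and the outcome has law $(1-\beta)p^0+\beta u$. On every trajectory the $\beta$'s must sum to at most $D$. A *fractional* Nature may choose any $\beta\in[0,1]$ under the same constraint.

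Uncertain mean rewards fit this format. Round the realized reward at random to $\{0,1\}$, preserving its mean. Take $\mathcal O=\mathcal S\times\{0,1\}$, and let $\mathcal U$ consist of all laws whose state marginal and mean reward form an allowed pair. The recursion below depends only on that pair.

An *informed* policy sees Nature's past moves. A *blind* policy sees only past outcomes and its own choices. Let $R_0=0$ and

$$
R_t(s,d)=\min_{a}\max\Big\{\mathbb E_{p^0}\big[c+\gamma R_{t-1}(s',d)\big],\ \max_{u\in\mathcal U}\mathbb E_u\big[c+\gamma R_{t-1}(s',d-1)\big]\Big\},\tag{1}
$$

where the second entry is omitted if $d=0$. Here $t$ counts the remaining stages. Theorem 5 of Mannor et al. (2012) states that the informed game started at $s$ has value

$$V(s,D)=H-R_T(s,D),$$

and the optimizers in (1) give optimal strategies for both players. They take $\gamma=1$, and the backward induction is the same for every $\gamma$. By induction, $0\le R_t\le H_t$, and $R_t(s,d)$ is nondecreasing in both $t$ and $d$.

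Our bounds involve one constant, which measures how easily deviations are detected statistically.

**Definition 1.** A *test* at $(s,a)$ is a vector $\varphi\in\mathbb R^{\mathcal O}$ with $p^0\cdot\varphi=0$ and $u\cdot\varphi\le1$ for all $u\in\mathcal U$. For $p\in\mathcal U$ and $\tau\in(0,1)$, its *score* is $p\cdot\varphi-\tau\,p\cdot|\varphi|$. A number $\kappa\ge1$ is a *visibility constant* if, for all $s,a,p,\tau$, the score is maximized by a test with $\|\varphi\|_\infty\le\kappa$.

Thus a test is a statistic that, in expectation, never overcounts deviations. The constant $\kappa$ does not depend on $T$, $D$ or $\gamma$.

**Proposition 1.**

*(a) Suppose that each $(s,a)$ has a test $\varphi$ with values in $[0,\kappa]$, where $\kappa\ge1$, such that $\mathcal U$ is the convex hull of $p^0$ and of distributions $u$ with $u\cdot\varphi=1$. Then $\kappa$ is a visibility constant.*

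*(b) Suppose that each $\mathcal U$ equals $P\cap B$, where $P$ is a polyhedron and $B$ is a closed convex set with $p^0$ in its interior. Then a finite visibility constant exists.*

The proof is in Appendix A. Part (a) applies when the outcome includes an alarm that is nominally silent and sounds with probability $q$ upon a deviation. It gives $\kappa=1/q$, so observed deviations correspond to $\kappa=1$. Part (b) needs no alarm. It covers all polytopes, all norm balls around $p^0$ intersected with the simplex, and all sets with $p^0$ in their relative interior.

## 3. Hidden-Deviation Model

The following is our main result.

**Theorem 1.** *Let $\kappa$ be a visibility constant and let $k$ be an integer with $2\le k\le D/\kappa$. There is a blind policy whose expected reward from any initial state $s$ is at least*

$$V(s,D)-20\,nH\sqrt{\frac{\ln k}{k}}.$$

*Its action depends only on the stage, the state and a randomized counter in $[0:2k]$. The guarantee holds even against a fractional Nature that sees the counter. The policy is obtained by solving at most $2kTn|\mathcal A|$ convex programs in $O(|\mathcal O|)$ variables. These are linear programs when the uncertainty sets are polytopes.*

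### 3.1. Backward induction with a statistical counter

Set

$$\omega=\sqrt{(\ln k)/k},\qquad z=1+\omega,\qquad h=D/k,\qquad y_0=\lceil kz^2\rceil .$$

If $20n\omega\ge1$, every policy meets the guarantee. We therefore assume $\omega<1/(20n)$. Then $\omega k=(\ln k)/\omega\ge2$ and $0<y_0<2k$. Also $h\ge\kappa\ge1$.

One unit of the counter represents about $h$ deviations. A *counter rule* at $(s,a)$ is a pair $f,g:\mathcal O\to[0,1]$ such that

$$f+g\le1\quad\text{and}\quad h\,(f-g/z)\text{ is a test}.\tag{2}$$

After outcome $o$, the counter changes by $\xi=-1$ with probability $f(o)$, by $\xi=+1$ with probability $g(o)$, and by $\xi=0$ otherwise. The counter rules form a compact convex set containing $(0,0)$.

**Algorithm 1** Backward induction for hidden deviations

1. Set $C_0=0$, and set $C_t(s,0)=0$ and $C_t(s,2k)=H_t$ for all $t,s$.
2. For $t=1,\dots,T$, $s\in\mathcal S$ and $0<y<2k$, compute
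$$C_t(s,y)=\min_a\ \min_{(f,g)}\ \max_{p\in\mathcal U}\ \mathbb E_{p,f,g}\big[c+\gamma C_{t-1}(s',y+\xi)\big].\tag{3}$$
3. Start the counter at $y_0$. At each stage use the minimizing action and counter rule. If the counter reaches $0$ or $2k$, freeze it and play a fixed action.

By induction, $0\le C_t\le H_t$. The expectation in (3) is affine in $(f,g)$ and linear in $p$, so each action gives one convex program. For a polytope it suffices to impose (2) and take the maximum at the vertices, which gives a linear program.

### 3.2. Performance guarantee

We first describe the idea. In (3) Nature has no budget, but all future loss is forgiven once the counter reaches zero. A Nature that respects its budget rarely triggers this, so $C_T$ nearly bounds the true loss.

To compare $C$ with $R$, we use the minimax theorem, which lets the counter rule depend on $p$. We then approximate $p$ by a mixture of nominal and deviating behavior, and sample fictitious deviations from that mixture. The counter falls fast enough to pay for them, so the informed policy can be run on the fictitious count. The approximation makes an error at every stage, and a concave potential keeps these errors from accumulating.

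**Lemma 1.** *Against any fractional Nature, the policy of Algorithm 1 has expected discounted loss at most $C_T(s,y_0)+H/k$.*

*Proof.* The law of each outcome lies in $\mathcal U$. By (3), the discounted loss so far plus the discounted current value of $C$ is a supermartingale until the counter freezes. If it freezes at $2k$, the remaining loss is at most the value of $C$. If it freezes at $0$, the remaining loss is at most $H$. It thus suffices to show that the counter reaches $0$ with probability at most $1/k$.

If Nature plays $p=(1-\beta)p^0+\beta u$, then (2) gives

$$\mathbb E[z^{-\xi}]=1+\omega\,p\cdot(f-g/z)\le1+\omega\beta/h\le e^{\omega\beta/h}.$$

Hence $z^{-y}e^{-\omega b/h}$ is a nonnegative supermartingale, where $b\le D$ is the budget spent so far. If the counter ends at $0$, its final value is at least $e^{-\omega k}$. Since $\ln z\ge\omega/z$, this has probability at most

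$$z^{-y_0}e^{\omega k}\le e^{-\omega kz+\omega k}=e^{-\omega^2k}=1/k.\qquad\square$$

**Lemma 2.** *Fix $(s,a)$, $p\in\mathcal U$ and $\tau\in(0,1)$, and let $m$ be the maximal score. There are $\alpha\ge0$, $\beta\in[0,m]$ and $u\in\mathcal U$ such that $w=\alpha p^0+\beta u$ satisfies $|w-p|\le\tau p$ coordinatewise.*

*Proof.* A test has score at most $(1-\tau)\,p\cdot\varphi\le1-\tau$, and the zero test has score $0$. So $0\le m\le1-\tau$.

Consider the compact box $Q=\{w:|w-p|\le\tau p\}$ and the closed convex set

$$\mathcal K=\mathbb Rp^0+\{\beta u:0\le\beta\le m,\ u\in\mathcal U\}.$$

If they are disjoint, some $\varphi$ satisfies

$$p\cdot\varphi-\tau\,p\cdot|\varphi|=\min_{w\in Q}w\cdot\varphi>\sup_{w\in\mathcal K}w\cdot\varphi .$$

The supremum is finite, so $p^0\cdot\varphi=0$. It then equals $m\mu$, where $\mu=\max_{u\in\mathcal U}u\cdot\varphi\ge0$. If $\mu>0$, then $\varphi/\mu$ is a test with score above $m$. If $\mu=0$, the positive multiples of $\varphi$ are tests with unbounded scores. Both are impossible.

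Hence some $w=\alpha p^0+\beta u$ lies in $Q\cap\mathcal K$. Summing coordinates gives $\alpha\ge1-\tau-m\ge0$. $\square$

From now on let

$$\tau=2\omega,\qquad \zeta=1+\frac{\omega(1-\tau)}{hz},\qquad G_t(s,x)=\sum_{j\in\mathcal S}\min\{R_t(s,x),R_t(j,x)\}.$$

Note that $0\le G_t\le nH$, that $\zeta\le z$, and that $\ln\zeta\le\omega/(hz)\le(\ln z)/h$.

**Lemma 3.** *For all $t\le T$, $s\in\mathcal S$, $y\in[0:2k]$ and $x\in[0:2D]$,*

$$C_t(s,y)\le R_t(s,x)+4\tau G_t(s,x)+Hz^y\zeta^{-x}.$$

*Proof.* If $t=0$ or $y=0$, the left side is zero. If $x=0$ or $y=2k$, the last term is at least $H$, because $\zeta^{2D}\le z^{2k}$. For the other cases we use induction on $t$.

Fix an action attaining $R_t(s,x)$ in (1). By the minimax theorem applied to (3), there is $p\in\mathcal U$ such that every counter rule satisfies

$$C_t(s,y)\le\mathbb E_{p,f,g}\big[c+\gamma C_{t-1}(s',y+\xi)\big].\tag{4}$$

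Let $\varphi$ be a test of maximal score $m$ for $(p,\tau)$, with $\|\varphi\|_\infty\le\kappa\le h$. Choose $f=\varphi_+/(hz)$ and $g=\varphi_-/h$. This is a counter rule, since $f+g\le1$ and $h(f-g/z)=\varphi/z$.

Take $w=\alpha p^0+\beta u$ from Lemma 2. It has the same support as $p$. Draw $o\sim p$. Given $o$, draw $\xi$ from the counter rule, and independently draw $F\in\{0,1\}$ with

$$\Pr(F=1\mid o)=\beta u(o)/w(o).$$

The variable $F$ is the fictitious deviation. Since $p\le w/(1-\tau)$, we have $\Pr(F=1)\le m/(1-\tau)$.

*Step 1: the counter pays for $F$.* Using $z^{-2}\ge1-\tau$,

$$\mathbb E[z^\xi]=1-\frac\omega h\,p\cdot(z^{-2}\varphi_+-\varphi_-)\le1-\frac{\omega m}{h}.$$

Therefore

$$\mathbb E[z^\xi\zeta^F]\le1-\frac{\omega m}h+(\zeta-1)\frac{zm}{1-\tau}=1.\tag{5}$$

*Step 2: an approximate Bellman inequality.* Let

$$Z=c+\gamma R_{t-1}(s',x-F)-R_t(s,x),\qquad\delta=\mathbb E Z.$$

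By the choice of action,

$$
\begin{aligned}
\mathbb E\Big[\frac{w(o)}{p(o)}Z\Big]={}&\alpha\,\mathbb E_{p^0}\big[c+\gamma R_{t-1}(s',x)-R_t(s,x)\big]\\
&+\beta\,\mathbb E_u\big[c+\gamma R_{t-1}(s',x-1)-R_t(s,x)\big]\le0 .
\end{aligned}
$$

As $|w/p-1|\le\tau$, it follows that $\delta\le\tau\,\mathbb E|Z|=\tau(\delta+2\,\mathbb EZ_-)$. That is,

$$(1-\tau)\delta\le2\tau\,\mathbb EZ_-.\tag{6}$$

*Step 3: $G$ absorbs the error.* Since $c\ge0$ and $\gamma R_{t-1}(j,x-F)\le R_t(j,x)$,

$$\gamma G_{t-1}(s',x-F)\le\sum_j\min\{R_t(s,x)+Z,\ R_t(j,x)\}.$$

The term $j=s$ has expectation $R_t(s,x)-\mathbb EZ_-$. By Jensen's inequality, the expectation of any other term exceeds the corresponding term of $G_t(s,x)$ by at most $\delta_+$. Hence

$$\gamma\,\mathbb E\,G_{t-1}(s',x-F)-G_t(s,x)\le(n-1)\delta_+-\mathbb EZ_-.$$

We claim that

$$\delta+4\tau\big(\gamma\,\mathbb E\,G_{t-1}(s',x-F)-G_t(s,x)\big)\le0.\tag{7}$$

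This is immediate if $\delta\le0$. If $\delta>0$, then by (6) the left side is at most

$$\delta\big(1+4\tau(n-1)-2(1-\tau)\big)=\delta(4\tau n-2\tau-1),$$

which is negative because $4\tau n=8\omega n<1$.

Finally, bound $C_{t-1}(s',y+\xi)$ in (4) by the induction hypothesis with budget $x-F$. Applying (5) and (7) completes the induction. $\square$

The last lemma shows that slightly overestimating a large budget costs little.

**Lemma 4.** *For $d\ge1$ and all $s$, $\;R_T(s,d)-R_T(s,d-1)\le nH/d$.*

*Proof.* Let $\Delta_t(i)=\max_s[R_t(s,i)-R_t(s,i-1)]$, and suppose that $\eta=\Delta_T(d)>0$. For $i\ge2$, recursion (1) gives

$$\Delta_t(i)\le\max\{\Delta_{t-1}(i),\Delta_{t-1}(i-1)\}.$$

Since $\Delta_0=0$, iterating this inequality produces times $T=t_d>t_{d-1}>\dots>t_1>t_0=0$ with $\Delta_{t_i}(i)\ge\eta$ for all $i\ge1$. By monotonicity of $R$,

$$\sum_sR_{t_i}(s,i)\ge\eta+\sum_sR_{t_i}(s,i-1)\ge\eta+\sum_sR_{t_{i-1}}(s,i-1).$$

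Summing over $i$ gives $d\eta\le\sum_sR_T(s,d)\le nH$. $\square$

*Proof of Theorem 1.* Let $x=\lceil(1+10\omega)D\rceil$. Since $\omega D\ge\omega k\ge2$, we have $x\le(1+11\omega)D\le2D$. Moreover,

$$\ln\zeta\ge\frac{\zeta-1}{z}=\frac{\omega(1-2\omega)}{hz^2}\ge\frac{\omega(1-4\omega)}h .$$

Using $\omega\le1/20$ and $1/k\le\omega/2$, we obtain

$$x\ln\zeta\ge\omega k(1+10\omega)(1-4\omega)\ge\omega k(1+4\omega),$$

$$y_0\ln z\le\omega(kz^2+1)\le\omega k(1+3\omega).$$

Thus $z^{y_0}\zeta^{-x}\le e^{-\omega^2k}=1/k$. By Lemmas 1 and 3, the expected loss is at most

$$R_T(s,x)+8\omega nH+2H/k .$$

Lemma 4 gives $R_T(s,x)\le R_T(s,D)+11\omega nH$, and $2/k\le\omega$. The expected loss is therefore at most $R_T(s,D)+20\omega nH$. $\square$

## 4. Other Setups

### 4.1. Observed deviations

Recursion (1) requires $O(TDn|\mathcal A|)$ local optimizations. Theorem 1 removes the factor $D$ from this count, at the price of an additive error.

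**Corollary 1.** *Suppose that deviations are observed, and let $\varepsilon\in(0,1/2]$. For arbitrary compact convex uncertainty sets and every $D$, a policy within $\varepsilon H$ of optimal can be obtained with $O(k)$ counter values and $O(kTn|\mathcal A|)$ local convex programs, where $k=O(n^2\varepsilon^{-2}\log(n/\varepsilon))$.*

*Proof.* Choose $k\ge2$ of this order with $20n\sqrt{(\ln k)/k}\le\varepsilon$. If $D<k$, use (1). Otherwise append the deviation indicator to the outcome and take convex hulls, which leaves (1) unchanged. Proposition 1(a) gives $\kappa=1$, so Theorem 1 applies. $\square$

### 4.2. Infinite horizon and continuous deviations

**Corollary 2.** *Let $\kappa$ and $k$ be as in Theorem 1.*

*(a) With an infinite horizon, $\gamma<1$ and at most $D$ deviations in total (Setup A of Mannor et al., 2012), a blind policy comes within $21n\sqrt{(\ln k)/k}\,/(1-\gamma)$ of the informed value.*

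*(b) With a finite horizon, the best guarantee against a fractional Nature lies in $\big[V(s,D)-20nH\sqrt{(\ln k)/k},\ V(s,D)\big]$, for informed and for blind policies alike.*

*Proof.* For (a), apply Theorem 1 with a horizon $T$ such that $\gamma^T\le1/k$. Later stages contribute between $0$ and $1/(k(1-\gamma))$, and $1/k\le\sqrt{(\ln k)/k}$. For (b), the lower bound is Theorem 1. The upper bound holds because a fractional Nature may play integrally. $\square$

## 5. The Price of Hidden Deviations

Taking $k=\lfloor D/\kappa\rfloor$ in Theorem 1 gives a loss of $O(nT\sqrt{\kappa\log D/D})$. We now show that this rate cannot be substantially improved.

**Theorem 2.** *There is an absolute constant $K$ with the following property. For every $\kappa\ge K$ and all integers $D\ge K\kappa$ and $T\ge2D$, there is an instance with twelve states, two actions, $\gamma=1$, polytopic uncertainty sets and visibility constant $\kappa$, in which no blind policy guarantees more than*

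$$V(s,D)-\frac T{200}\sqrt{\frac\kappa D}$$

*from the initial state $s$. The states, rewards and uncertainty sets depend only on $\kappa$ and $D/T$.*

In particular, a single fixed MDP exhibits a loss of $\Omega(\sqrt T)$ along $T=2D$.

### 5.1. Construction

Put $q=1/\kappa$, $\nu=2D/T$ and $\lambda=D/\kappa$. In this section stages are numbered forward. A state is a triple $(i,\ell,e)\in\{-1,0,1\}\times\{0,1\}^2$, consisting of a mode, a level and an activity bit. The initial state is $(0,0,0)$ and the actions are $\pm1$. The reward in state $(i,\ell,e)$ is

$$\tfrac12-\tfrac12(1+i)(\ell-\tfrac12)\in[0,1].$$

Nominally the mode is unchanged, and the next activity bit is an independent Bernoulli$(\nu)$ variable. If $e=1$, a *refresh* occurs with probability $q$ and sets the level to $0$. Without a refresh the level is unchanged. There are two kinds of deviation.

- A *hit* is available when $e=1$. It acts nominally, except that a refresh sets the level to $1$ and sounds an alarm.
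- A *switch* is available when $i=0$. It acts nominally, except that the mode becomes the action just played.

The outcome consists of the next state and the alarm. Each $\mathcal U$ is the convex hull of the nominal law and the available deviations. Let $\varphi$ equal $\kappa$ on outcomes with an alarm, $1$ on other outcomes that change the mode, and $0$ elsewhere. By Proposition 1(a), $\kappa$ is a visibility constant.

In effect, each action is a guess as to whether Nature is spending its budget ahead of schedule, and a switch punishes a wrong guess. The next lemma makes this precise.

**Lemma 5.** *Suppose that Nature uses only nominal moves, hits and switches. Let $\sigma\le T$ be a stopping time such that the mode is $0$ through stage $\sigma$ and equals $i$ thereafter, with $i$ determined by the moves up to stage $\sigma$. Let $N$ and $N'$ count the hits up to and after stage $\sigma$, and put*

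$$X=\frac\sigma2-\frac N\nu,\qquad W=\frac{D-N-N'}{\nu}\ge0 .$$

*Under any policy, the expected total reward is within $3T/(2\lambda)$ of*

$$\tfrac T2-\tfrac12\mathbb E[iX]+\tfrac12\mathbb E[(1+i)W].$$

*Proof.* The total reward equals

$$\frac T2-\frac12\Big[\sum_{t\le\sigma}(\ell_t-\tfrac12)+(1+i)\sum_{t>\sigma}(\ell_t-\tfrac12)\Big].$$

Let $\chi_t$ indicate a hit at stage $t$, and let $\Gamma_t=\ell_t(1-q(e_t-\nu))\in[0,2]$. Given the history through the moves of stage $t$, the expected change of the level is $q(\chi_t-e_t\ell_t)$. Since $e_{t+1}$ is independent of $\ell_{t+1}$, the expected change of $\Gamma_t$ is $q\nu(\chi_t/\nu-\ell_t)$.

By optional stopping, replacing $\ell_t$ with $\chi_t/\nu$ changes the expectation of the first sum by at most $2/(q\nu)=T/\lambda$. The same holds for the second sum, conditionally on the history through stage $\sigma$. The two sums have weights $1/2$ and at most $1$ in the reward, giving total error at most $3T/(2\lambda)$. Since $D/\nu=T/2$, the bracket after replacement is

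$$-X+(1+i)(X-W)=iX-(1+i)W.\qquad\square$$

### 5.2. Proof of Theorem 2

All implied constants below are absolute.

*Informed policies.* The maximum in (1) is attained at an extreme point, so Nature has an optimal strategy of the kind in Lemma 5. At stage $t$, let the decision maker choose $a$ with $a\,(t/2-N_t/\nu)\le0$, where $N_t$ counts the earlier hits. Take $\sigma$ to be the stage of the switch, or $\sigma=T$ and $i=0$ if there is none. Then $iX\le0$, so

$$V(s,D)\ge\frac T2-\frac{3T}{2\lambda}.\tag{8}$$

*Blind policies.* We use a two-point testing argument. Let $\sigma=\lceil T/2\rceil$ and $\varepsilon=1/(8\sqrt\lambda)\le1/8$. Nature secretly draws a uniform sign $\theta$ and follows this plan as long as its budget lasts:

1. Before stage $\sigma$, hit at each active stage independently with probability $\frac12-\theta\varepsilon$.
2. At stage $\sigma$, switch if the action equals $\theta$, and otherwise play nominally.
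3. After stage $\sigma$, hit at every active stage.

Couple this play with an idealized play in which the budget is ignored through stage $\sigma$. Let $\tilde N$ be its number of hits before $\sigma$, and $\tilde a$ its action at $\sigma$.

Given $\theta$, the count $\tilde N$ is binomial with $\sigma-2$ trials and success probability $\nu(\frac12-\theta\varepsilon)$. Its mean is $(\frac12-\theta\varepsilon)D+O(1)$ and its variance is at most $D$. The number of active stages after $\sigma$ has mean $D+O(1)$ and variance at most $D$. By Chebyshev's inequality, outside an event of probability $O(1/D)$ we have $D/4\le\tilde N\le3D/4$, and at least $3D/4$ active stages follow $\sigma$.

In that case the two plays agree through stage $\sigma$, and Nature eventually exhausts its budget. Hence $W\le1/\nu$ and

$$iX=\mathbf 1_{\tilde a=\theta}\,\theta X\ \ge\ \mathbf 1_{\tilde a=\theta}\,\frac{\varepsilon T}2-\frac{\big|\tilde N-\mathbb E[\tilde N\mid\theta]\big|}{\nu}-O(1).$$

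On the exceptional event, $|X|$ and $W$ are at most $T$. Since $\sqrt D/\nu=T/(2\sqrt D)$, we conclude that

$$\mathbb E[iX]\ge\frac{\varepsilon T}2\Pr(\tilde a=\theta)-O(T/\sqrt D),\qquad\mathbb EW=O(T/D).\tag{9}$$

It remains to bound $\Pr(\tilde a=\theta)$. In the idealized play, the outcomes before $\sigma$ are determined by the activity bits, the refresh times and the hit indicators at those times. The first two are independent of $\theta$, and the expected number of refreshes is at most $q\nu T/2=\lambda$. Each revealed indicator contributes Kullback–Leibler divergence

$$2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le11\varepsilon^2$$

between the two values of $\theta$. The total divergence is thus at most $11/64$. By Pinsker's inequality the total variation distance is less than $1/2$, so $\Pr(\tilde a=\theta)\ge1/4$.

By Lemma 5 and (9), every blind policy earns at most

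$$\frac T2-\frac T{128\sqrt\lambda}+O\Big(\frac T{\sqrt D}+\frac T\lambda\Big).$$

Comparing with (8) and using $D=\kappa\lambda$, the gap is at least

$$\frac T{\sqrt\lambda}\Big(\frac1{128}-O(\kappa^{-1/2}+\lambda^{-1/2})\Big).$$

This exceeds $T/(200\sqrt\lambda)$ when $\kappa,\lambda\ge K$ and $K$ is large enough. $\square$

## 6. Conclusion

Near-optimal control in the adaptive LDST model does not require observing the deviations once the budget is large. A counter driven by ordinary outcomes recovers the informed value, with a loss per stage of order $\sqrt{\kappa/D}$ up to a factor $n\sqrt{\log D}$, uniformly in the horizon. No blind policy achieves a better order in general.

Whether the factor $n\sqrt{\log D}$ is necessary remains open. The constant $\kappa$ can be large when a deviation changes probabilities only slightly, and Theorem 2 shows that this dependence is inherent in the problem.

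## Appendix A. Proof of Proposition 1

(a) Write $p=(1-\beta)p^0+\beta u$ with $u\cdot\varphi=1$, or with $\beta=0$. Every test $\psi$ has score at most $(1-\tau)\,p\cdot\psi\le(1-\tau)\beta$. Since $\varphi\ge0$, its score is exactly $(1-\tau)\beta$.

(b) Fix $(s,a)$. After intersecting with the simplex, $P$ is a polytope with vertices $v_1,\dots,v_J$. Let $B$ contain the $\ell_1$ ball of radius $\varrho>0$ around $p^0$. For a set $E$, write $\Psi_E(\varphi)=\sup_{v\in E}(v-p^0)\cdot\varphi$.

When the relative interiors of two closed convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). This applies to $P$ and $B$, because $p^0\in P\cap\operatorname{int}B$. So for each test $\varphi$ there is $\psi$ with

$$\Psi_P(\varphi-\psi)+\Psi_B(\psi)=\Psi_{\mathcal U}(\varphi)\le1 .$$

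Both terms are nonnegative. Hence $\|\psi\|_\infty\le1/\varrho$, and $\eta=\Psi_P(\varphi-\psi)$ lies in $[0,1]$.

Fix a closed orthant containing $\varphi$. Consider the polyhedron of vectors $\varphi'$ in this orthant satisfying

$$p^0\cdot\varphi'=0,\qquad(v_j-p^0)\cdot(\varphi'-\psi)\le\eta\quad(j=1,\dots,J).$$

It contains $\varphi$ and contains no line. All its points are tests, because $\Psi_{\mathcal U}(\varphi')\le\eta+\Psi_B(\psi)\le1$. For any $p$ and $\tau$, the score is linear and bounded above on this polyhedron. Some vertex therefore scores at least as much as $\varphi$.

The constraint matrix is one of finitely many, and the right-hand sides are bounded independently of $\varphi$, $p$ and $\tau$. By Cramer's rule, all these vertices have norm at most a constant $\kappa_{sa}$. The supremum of the score is thus unchanged on restricting to the compact set of tests with norm at most $\kappa_{sa}$, where it is attained. Take $\kappa=\max\{1,\max_{s,a}\kappa_{sa}\}$. $\square$
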